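# Space-time budget allocation for viral marketing with arbitrary campaign durations: the best polynomial-time guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketer with budget $B$ acts on a consensus network through impulsive campaigns, each individual action being capped by a fixed $\bar u\in(0,1)$. Water-filling is known to be optimal when the campaign budgets are prescribed and the whole network reaches consensus between campaigns. We treat the joint allocation over agents and campaigns, on any weighted directed graph and for any campaign instants. Normalize the cost so that it equals $1$ without advertising, and let $\bar\kappa=-\ln(1-\bar u)/\bar u$. For $1\le\kappa\le\bar\kappa$, we compute in polynomial time an allocation of budget $\kappa B$ with cost at most $(1+\varepsilon)\Psi_\kappa(\rho^*)$. Here $\rho^*$ is the optimal cost for budget $B$, and $\Psi_\kappa$ is the polygonal curve through the points $((1-\bar u)^m,e^{-\kappa\bar um})$, $m=0,1,\dots$. Using the recent Unique Games Theorem, we prove that no point of this worst-case curve can be improved unless P = NP, when the number of campaigns is unrestricted. In the same sense, $\bar\kappa$ is the exact budget factor needed to match the optimal cost to arbitrary accuracy. We also solve the joint problem exactly for clusterized networks with long campaigns.

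**Keywords:** Social networks, hybrid systems, approximation algorithms.

## 1. Introduction

Advertising addressed to one member of a social network also reaches the people who listen to that member. A marketer with limited means must therefore decide both whom to address and when. The two decisions are coupled, because an early campaign reduces the effect of later ones on all the agents it has reached.

Morărescu, Varma, Buşoniu and Lasaulce [1] modeled this situation by a consensus dynamics with controlled jumps. They posed the general space-time problem and proved that water-filling is optimal for a single campaign. Their main multi-campaign result [1, Proposition 5.2] extends this under three assumptions: the graph has a directed spanning tree, the budget of each campaign is given, and consensus is reached between campaigns. For short campaigns they use an exponential search over time allocations together with a myopic spatial rule. Related works consider advertising channels in continuous time [2] and impulsive control under uncertain dynamics [3]. We know of no earlier guarantee on the cost of the general problem of [1], other than those that follow from coverage theory.

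Coverage theory applies because the cost is the survival probability of a random walk among imperfect traps. For the complementary objective, the capture probability, the greedy method has ratio $1-1/e$ [4]. Concave coverage algorithms give $(1-e^{-\bar u})/\bar u$ for explicitly listed paths [5, 6]. The resulting bounds on the cost do not tend to zero with the optimal cost. Moreover, the matching lower bounds use arbitrary set systems, whereas here the paths come from a single Markov chain. For one chain with perfect static traps, Johnson and Gutfraind [7] proved NP-hardness of exact optimization. They also showed that capture with probability one is a minimum cut problem, so the Markov structure does make some questions easier.

In this paper we remove the three assumptions of [1] and determine what can then be guaranteed in polynomial time, for any fixed $\bar u$. Theorem 1 reaches the curve $\Psi_\kappa$ of the abstract, up to a factor $1+\varepsilon$, on every instance. Theorem 2 shows that beating it at any point is NP-hard. This holds even for strongly connected directed graphs, identical initial opinions and a large constant number of equally spaced campaigns. Theorem 2 uses the Unique Games Theorem, conjectured by Khot [8] and proved in the 2026 preprint [9]. Without [9], it holds under Khot's conjecture.

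The algorithm adapts known tools: the piecewise linear relaxation of [5, 6], pipage rounding [10], and exponential functionals of Markov chains as used in moving-target search [11]. The main new work is the lower bound. It uses influence decoding [12], cyclic shifts of long codes as in [13, 14], and a logarithmic transformation in the manner of Donsker and Varadhan [15]. To these we add a multiscale inequality, Lemma 2, which lets us handle allocations that depend arbitrarily on time.

Section 2 states the problem and Section 3 collects preliminary results. Section 4 designs the allocation policies, and Section 5 proves that the general guarantee is optimal. Section 6 concludes.

## 2. Problem statement

Consider agents $1,\dots,N$ with weights $a_{ij}\ge0$, Laplacian $L$ and opinions $x_i(t)\in[0,1]$. The desired opinion is $d\in\{0,1\}$, and campaigns take place at $t_0<\dots<t_M$. As in [1],

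$$
\dot x(t)=-Lx(t)\quad(t\neq t_k),\qquad x_i(t_k)=u_{i,k}\,d+(1-u_{i,k})\,x_i(t_k^-).\tag{1}
$$

An *allocation* is an array $u=(u_{i,k})$ with entries in $[0,\bar u]$. Its budget is $|u|=\sum_{i,k}u_{i,k}$, and its cost is $J(u)=\sum_i\lim_{t\to\infty}|x_i(t)-d|$. We exclude the trivial cases $J(0)=0$ and $B=0$, and set

$$
\rho(u)=\frac{J(u)}{J(0)},\qquad \rho^*(B)=\min_{|u|\le B}\rho(u).
$$

The saturation $\bar u\in(0,1)$ is a fixed rational number. The other data are rational and form the input. We write

$$
\theta=-\ln(1-\bar u),\qquad \bar\kappa=\theta/\bar u>1 .
$$

**Definition 1.** For $1\le\kappa\le\bar\kappa$, the function $\Psi_\kappa:[0,1]\to[0,1]$ satisfies $\Psi_\kappa(0)=0$ and

$$
\Psi_\kappa\big((1-\bar u)^m\big)=e^{-\kappa\bar um},\qquad m=0,1,2,\dots,
$$

and is affine between consecutive points $(1-\bar u)^m$.

The vertices lie on the graph of $c\mapsto c^{\kappa/\bar\kappa}$. Hence $\Psi_\kappa$ is continuous, increasing and concave, and $\Psi_\kappa(c)\le c^{\kappa/\bar\kappa}$. For $\kappa=\bar\kappa$ it is the identity.

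## 3. Preliminaries

Let $z_i=|d-x_i(t_0^-)|$, $P_k=e^{-L(t_k-t_{k-1})}$, $U_k=\mathrm{diag}(1-u_{i,k})_i$ and $w^\top=\lim_{t\to\infty}\mathbf 1^\top e^{-Lt}$. All the deviations $d-x_i$ have the same sign, so (1) gives

$$
J(u)=w^\top U_MP_MU_{M-1}\cdots P_1U_0\,z.\tag{2}
$$

Draw a sequence of agents $\gamma=(\gamma_0,\dots,\gamma_M)$ with probability proportional to $w_{\gamma_M}z_{\gamma_0}\prod_{k\ge1}(P_k)_{\gamma_k\gamma_{k-1}}$. Expanding (2) yields

$$
\rho(u)=\mathbb E\prod_{k=0}^M(1-u_{\gamma_k,k}).\tag{3}
$$

Our first lemma is pipage rounding [10]. It only requires $w$, $z$ and the $P_k$ to be nonnegative.

**Lemma 1.** *From any allocation $u$, using $O(N(M+1))$ evaluations of (2), one obtains an allocation $u'$ with $|u'|=|u|$, $\rho(u')\le\rho(u)$, and at most one entry outside $\{0,\bar u\}$.*

**Proof.** Take two entries $\alpha,\beta\in(0,\bar u)$ and replace them by $\alpha+s$ and $\beta-s$. Each product in (3) is either affine in $s$ or a nonnegative multiple of $(1-\alpha-s)(1-\beta+s)$. Thus $\rho$ is concave in $s$, and one endpoint of the admissible interval is at least as good as $s=0$. At that endpoint one of the two entries lies in $\{0,\bar u\}$. Repeat. ∎

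If the available budget is a multiple of $\bar u$, the exceptional entry can be raised to $\bar u$. The restriction to discrete actions in [1, Section 6] therefore loses nothing, for any graph and any campaign instants.

The second lemma serves the lower bound. Give $\mathbb Z_n^R$, $n\ge2$, the uniform measure, and expand a real function in characters as $g=\sum_\chi\hat g(\chi)\chi$. The support of $\chi$ is the set of coordinates on which it depends, and its degree $|\chi|$ is the size of that set. Put

$$
\mathrm{Inf}_i^{\le D}(g)=\sum_{i\in\operatorname{supp}\chi,\ |\chi|\le D}|\hat g(\chi)|^2,\qquad I(g)=\sum_\chi|\chi|\,|\hat g(\chi)|^2 .
$$

We use hypercontractivity in the following form [16, Theorem 10.21]: a real function $f$ on $\mathbb Z_n^R$ of degree at most $D$ satisfies

$$
\mathbb Ef^4\le(9n)^D(\mathbb Ef^2)^2.\tag{4}
$$

For an integer $S\ge1$, define

$$
D_1=1,\qquad q_j=\frac1{SD_j(9n)^{D_j}},\qquad D_{j+1}=\frac S{q_j},\qquad \tau=\frac1{S(9n)^{D_S}}.\tag{5}
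$$

These numbers do not depend on $R$. Under $\mathbb P_j$, let $\omega$ be uniform in $\mathbb Z_n^R$, and let $\xi\in\{0,1\}^R$ be independent of $\omega$ with independent Bernoulli$(q_j)$ entries.

**Lemma 2.** *If $0<\delta\le1$ and $\max_i\mathrm{Inf}_i^{\le D_S}(g)\le\tau$, then*

$$
\sum_{j=1}^S\frac1{q_j}\,\mathbb P_j\big(|g(\omega+\xi)-g(\omega)|>\delta\big)\le\frac{550}{\delta^4}\,I(g).
$$

**Proof.** Write $I=I(g)$ and $\nabla f=f(\omega+\xi)-f(\omega)$, and let $c_j$ be the $j$-th summand. For fixed $\xi$, Parseval's identity gives

$$
\mathbb E_\omega(\nabla f)^2\le4\sum_{\operatorname{supp}\chi\,\cap\,\operatorname{supp}\xi\ne\emptyset}|\hat f(\chi)|^2.\tag{6}
$$

A given $\chi$ appears in this sum with probability at most $\min(1,q_j|\chi|)$.

*Case 1: $I\ge D_{j+1}$.* Then $c_j\le1/q_j\le I/S$.

*Case 2: $D_j<I<D_{j+1}$.* This occurs for at most one $j$. By (6) and Markov's inequality, $c_j\le4I/\delta^2$.

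*Case 3: $I\le D_j$.* Let $f$ be the part of $g$ of degree at most $D_j$. For fixed $\xi$, the function $\nabla f$ also has degree at most $D_j$. By (4), (5) and (6),

$$
\mathbb E_j(\nabla f)^4\le16(9n)^{D_j}\,\mathbb E_j\Big(\sum_i\xi_i\,\mathrm{Inf}_i^{\le D_j}(g)\Big)^2\le16(9n)^{D_j}\big(q_j\tau I+q_j^2I^2\big)\le\frac{32q_jI}S .
$$

Let $I_j$ be the contribution to $I$ of the degrees in $(D_j,D_{j+1}]$. Since $1\le q_j|\chi|/S$ when $|\chi|>D_{j+1}$, inequality (6) also gives

$$
\mathbb E_j\big(\nabla(g-f)\big)^2\le4q_j(I_j+I/S).
$$

Applying Markov's inequality at level $\delta/2$ to both parts, we get

$$
c_j\le\frac{512\,I}{S\delta^4}+\frac{16}{\delta^2}\Big(I_j+\frac IS\Big).
$$

Since $\sum_jI_j\le I$, the three cases contribute at most $(1+4+512+32)I/\delta^4$ in total. ∎

The bound does not grow with $S$. Thus a function without influential coordinates can jump frequently at only a few of the $S$ scales. In contrast, the indicator of $\{\omega_1=0\}$ contributes $2/n$ at every scale.

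## 4. General control strategy

### 4.1. Space-time allocation for arbitrary campaign durations

**Theorem 1.** *Fix $\kappa\in[1,\bar\kappa]$, either rational or equal to $\bar\kappa$. Given any instance and $\varepsilon>0$, one can compute deterministically, in time polynomial in the input size and $1/\varepsilon$, an allocation $u$ such that*

$$
|u|\le\kappa B,\qquad \rho(u)\le(1+\varepsilon)\,\Psi_\kappa\big(\rho^*(B)\big).
$$

*At most one entry of $u$ lies outside $\{0,\bar u\}$.*

**Proof.** *Relaxation.* Let $\Phi:\mathbb R\to\mathbb R$ interpolate linearly the values $\Phi(m)=(1-\bar u)^m$, $m\in\mathbb Z$. This function is convex. Define

$$
\mathcal Y=\Big\{y\in[0,1]^{N\times(M+1)}:\sum_{i,k} y_{i,k}\le B/\bar u\Big\},\qquad y(\gamma)=\sum_ky_{\gamma_k,k},\qquad F(y)=\mathbb E\,\Phi(y(\gamma)).
$$

Fix $\gamma$, and let $Z$ be a sum of independent Bernoulli variables with means $y_{\gamma_k,k}$. Jensen's inequality gives

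$$
\prod_k(1-\bar uy_{\gamma_k,k})=\mathbb E\,\Phi(Z)\ge\Phi(y(\gamma)).
$$

Hence $\min_{\mathcal Y}F\le\rho^*(B)$.

*Allocation.* Given $y\in\mathcal Y$, put $u_{i,k}=\bar u\min(1,\kappa y_{i,k})$, so that $|u|\le\kappa B$. We have $1-u_{i,k}\le e^{-\kappa\bar uy_{i,k}}$. For unsaturated entries this is $1-s\le e^{-s}$, and for saturated ones it follows from $\kappa\bar uy_{i,k}\le\theta$.

On $[0,\infty)$, the function $\Psi_\kappa\circ\Phi$ is the linear interpolation of $e^{-\kappa\bar us}$ at the integers, so it dominates that function. By concavity of $\Psi_\kappa$,

$$
\rho(u)\le\mathbb E\,e^{-\kappa\bar u\,y(\gamma)}\le\mathbb E\,\Psi_\kappa\big(\Phi(y(\gamma))\big)\le\Psi_\kappa(F(y)).\tag{7}
$$

*Minimizing $F$.* The expectation involves exponentially many sequences, so we approximate it. The function $G(s)=e^{\theta s}\Phi(s)$ is $1$-periodic, Lipschitz and at least $1$. Let $\mathcal K_r\ge0$ be the Fejér kernel. Then

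$$
G*\mathcal K_r(s)=\sum_{|j|<r}c_je^{2\pi\mathrm ijs}
$$

differs uniformly from $G$ by $O(r^{-1}\log r)$. The coefficients $c_j$ are elementary integrals, because $G(s)=e^{\theta s}(1-\bar us)$ on $[0,1]$. The function

$$
\Phi_r(s)=e^{-\theta s}\,(G*\mathcal K_r)(s)=\int_0^1\mathcal K_r(t)\,e^{-\theta t}\,\Phi(s-t)\,dt
$$

is convex, and $|\Phi_r-\Phi|\le\varepsilon\Phi$ for some $r$ polynomial in $1/\varepsilon$. Consequently

$$
F_r(y)=\mathbb E\,\Phi_r(y(\gamma))=\sum_{|j|<r}c_j\,\mathbb E\,e^{(2\pi\mathrm ij-\theta)y(\gamma)}
$$

is convex and within a factor $1\pm\varepsilon$ of $F$.

Each expectation on the right is the matrix product (2), divided by $J(0)$, with $1-u_{i,k}$ replaced by $e^{(2\pi\mathrm ij-\theta)y_{i,k}}$. So $F_r$ and its gradient can be evaluated in polynomial time. The ellipsoid method [17] minimizes $F_r$ over $\mathcal Y$ to additive error $\varepsilon(1-\bar u)^{M+1}$ in polynomial time. As $F\ge(1-\bar u)^{M+1}$, the output satisfies $F(y)\le(1+O(\varepsilon))\rho^*(B)$.

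*Precision.* The vector $w$ is rational and computable by linear algebra, so $J(0)=w^\top z$ is a positive rational of polynomial length. Also $J(u)\ge(1-\bar u)^{M+1}J(0)$ for every allocation. We may therefore replace the $P_k$ by nonnegative rational approximations, and round $u$ down, keeping polynomially many bits. This changes all costs by a factor $1\pm O(\varepsilon)$, and the steps above used only nonnegativity of the $P_k$.

Finally, $\Psi_\kappa$ is increasing and $\Psi_\kappa(c)/c$ is nonincreasing. So (7) gives $\rho(u)\le(1+O(\varepsilon))\Psi_\kappa(\rho^*(B))$. Rescale $\varepsilon$ and apply Lemma 1. ∎

As an illustration, take $\bar u=0.2$, the value used in [1]. A budget increase of $11.6\%$ suffices to match the optimal cost up to the factor $1+\varepsilon$. With no increase and $\rho^*(B)=0.8^{20}\approx0.012$, the guaranteed cost is about $e^{-4}\approx0.018$. The coverage ratio $(1-e^{-\bar u})/\bar u$ would guarantee only about $0.104$.

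### 4.2. Exact allocation for clusterized networks with long campaigns

Suppose that the network is a disjoint union of clusters $\mathcal V_1,\dots,\mathcal V_p$, each with a directed spanning tree. Let $v_i$ be the centrality of agent $i$ within its cluster, that is, its entry in the left null vector of the cluster's Laplacian, normalized to sum to $1$. The long-campaign model of [1] replaces each $P_k$ by $\lim_{t\to\infty}e^{-Lt}$. Then (2) becomes

$$
J(u)=\sum_{c=1}^p|\mathcal V_c|\Big(\sum_{i\in\mathcal V_c}v_iz_i(1-u_{i,0})\Big)\prod_{k=1}^M\Big(\sum_{i\in\mathcal V_c}v_i(1-u_{i,k})\Big).\tag{8}
$$

**Proposition 4.1.** *Let $B\le N(M+1)\bar u$ and $Q=\lfloor B/\bar u\rfloor$. Given the centralities, (8) can be minimized exactly over all allocations with $|u|\le B$ in $O(N\log N+p(M+1)(Q+1)^2)$ arithmetic operations.*

**Proof.** Let $f_{c,k}(\beta)$ be the least value of the factor of (8) belonging to cluster $c$ and campaign $k$, when at most $\beta$ is spent on it. This factor is affine, so its minimum is attained by saturating the agents in decreasing order of their coefficients, as in [1].

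By monotonicity and Lemma 1, some optimum spends exactly $B$ and has at most one entry outside $\{0,\bar u\}$. Every partial sum of its entries lies in $\mathcal B=\{j\bar u,\ B-j\bar u:0\le j\le Q\}$.

Two nonnegative tables $f,f'$ indexed by $\mathcal B$ can be combined, in $O((Q+1)^2)$ operations, into the table

$$
\beta\mapsto\min\{f(\beta')f'(\beta''):\ \beta',\beta''\in\mathcal B,\ \beta'+\beta''\le\beta\}.
$$

Combine $f_{c,0},\dots,f_{c,M}$ in this way and multiply by $|\mathcal V_c|$. Then combine the clusters, using sums in place of products. Each table entry is attained by a feasible allocation, and the budget split of the optimum above is among those examined. ∎

**Remark 1.** The rule of [1, Proposition 5.3] ranks agents by $|\mathcal V_c|\,v_i\,|d-x_i(t_k^-)|$. It is optimal for the last campaign, but need not be optimal over several. Take $\bar u=1/2$ and two long campaigns with budget $1/2$ each. Let the clusters be $\{1\}$ and $\{2,3\}$, with $v_2=v_3=1/2$ and $z=(1,0.9,0)$. The rule targets agent 1 twice and gives $J=1.15$. Targeting agent 2 and then agent 1 gives $J=0.95$.

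## 5. Optimality of the general strategy

A *unique game* consists of a simple graph without isolated vertices and a permutation $\sigma_{pp'}$ of $\{1,\dots,R\}$ for each oriented edge, with $\sigma_{p'p}=\sigma_{pp'}^{-1}$. A labeling satisfies the edge if $\sigma_{pp'}$ maps the label of $p$ to the label of $p'$. The value of the game is the largest fraction of edges that one labeling satisfies.

**Unique Games Theorem** [9, Theorem 1.1]. *For each $\zeta\in(0,1/2)$ there are an integer $R$ and a polynomial-time map from 3SAT formulas to unique games with $R$ labels. Satisfiable formulas give value at least $1-\zeta$, and unsatisfiable formulas give value at most $\zeta$.*

**Theorem 2.** *Fix a rational $\kappa\in[1,\bar\kappa)$, $c\in(0,1)$ and $\varepsilon_0>0$. There are an integer $M$ and a polynomial-time map from 3SAT formulas to instances of the allocation problem such that*

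$$
\text{satisfiable}\ \Rightarrow\ \rho^*(B)\le c,\qquad\qquad \text{unsatisfiable}\ \Rightarrow\ \rho^*(\kappa B)\ge\Psi_\kappa(c)-\varepsilon_0 .
$$

*The instances have a strongly connected directed graph, identical initial opinions, $M+1$ equally spaced campaigns, and a budget that is a multiple of $\bar u$.*

We first prove a version in which the marketer acts on the transitions of a Markov chain. We then realize this chain by a social network.

### 5.1. Allocation on the transitions of a Markov chain

A *marked chain* is a finite continuous-time Markov chain, started from a positive stationary law $\pi$, together with a set $\mathcal A$ of marked transitions. A transition $e$ leads from $e^-$ to $e^+$ at rate $r_e>0$, and its *flux* is $\phi_e=\pi(e^-)r_e$. Loops and parallel transitions are allowed.

A *schedule* on $[0,T]$ is a family of measurable functions $\alpha_e:[0,T]\to[0,1-e^{-2\theta}]$, $e\in\mathcal A$. Its cost and its expense are

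$$
V(\alpha)=\mathbb E\prod_{(e,t)}\big(1-\alpha_e(t)\big),\qquad A(\alpha)=\sum_{e\in\mathcal A}\phi_e\int_0^T\alpha_e(t)\,dt .
$$

The product runs over the occurrences of marked transitions in $[0,T]$.

**Proposition 5.1.** *Fix integers $T_0\ge1$ and $1/\varepsilon\ge2$. There are a constant $\Gamma\ge1$ and a polynomial-time map from 3SAT formulas to marked chains, with rational data and total rate at most $\Gamma$ out of each state, such that the following hold for every integer $T\in[0,T_0]$.*

*(a) If the formula is satisfiable, there is a set $\mathcal C\subset\mathcal A$ of total flux $1+\varepsilon$ such that, with probability at least $1-3\varepsilon$, transitions of $\mathcal C$ occur at least $T$ times in $[0,T]$.*

*(b) If the formula is unsatisfiable, every schedule on $[0,T]$ satisfies $\ln V(\alpha)\ge-(1+\varepsilon)A(\alpha)-\varepsilon$.*

**Proof.** *Parameters.* Set

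$$
n=\frac2{\varepsilon^3},\quad \nu=(1+\varepsilon)n,\quad \eta=\frac\varepsilon{T_0},\quad \delta=\frac\varepsilon2,\quad \Theta=\lceil2\theta\rceil,\quad S=\Big\lceil\frac{550\,\Theta\nu}{\eta\delta^4}\Big\rceil .
$$

Take $q_j$, $\tau$ and $D=D_S$ from (5), and set

$$
\lambda_j=\frac\nu{Sq_j},\qquad \lambda=\sum_{j=1}^S\lambda_j,\qquad \Lambda=\frac{8\Theta\lambda}\tau,\qquad K_0=\frac{4D(\lambda T_0)^2}\tau .
$$

Choose $\zeta\in(0,1/2)$ with $\zeta T_0\max(\Lambda,\Theta\lambda K_0^2)\le\varepsilon$. Only now apply the Unique Games Theorem, which fixes $R$.

*The chain.* Its states are the pairs $(p,\omega)$, where $p$ is a vertex of the game and $\omega\in\mathbb Z_n^R$. Under $\pi$, the vertex $p$ has probability proportional to its degree, and $\omega$ is uniform and independent of $p$. There are three types of transitions.

1. For each $j\le S$, at rate $\lambda_j$, draw $\xi$ with independent Bernoulli$(q_j)$ entries and move to $(p,\omega+\xi)$. These transitions, indexed by $(p,\omega,j,\xi)$, are the marked ones.
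2. For each $i\le R$, at rate $\eta$, resample $\omega_i$ uniformly.
3. At rate $\Lambda$, choose a uniform neighbor $p'$ and move to $(p',\omega')$, where $\omega'_{\sigma_{pp'}(i)}=\omega_i$.

Each type preserves $\pi$, and types 2 and 3 are reversible. The total rate is the constant $\Gamma=\lambda+\eta R+\Lambda$, and the chain has polynomial size.

*Part (a).* The case $T=0$ needs no probability estimate, so let $T\ge1$. Fix a labeling $i(\cdot)$ of value at least $1-\zeta$, and call $\omega_{i(p)}$ the *clock*. Marked transitions with $\xi_{i(p)}=1$ advance the clock by one. They occur at the constant rate $\sum_j\lambda_jq_j=\nu$. Let $\mathcal C$ consist of those that advance it from $0$ to $1$. Its flux is $\nu/n=1+\varepsilon$.

The clock changes otherwise only when it is resampled or when a move of type 3 uses a violated edge. By stationarity, the expected number of such events is at most $T(\eta+\Lambda\zeta)\le2\varepsilon$.

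The number of advances is Poisson with mean $\nu T$. By Chebyshev's inequality it is below $nT$ with probability at most $2/(\varepsilon^2n)=\varepsilon$. An undisturbed clock that advances $nT$ times moves from $0$ to $1$ exactly $T$ times. This proves (a).

*Part (b).* Let $V_t(s)$ be the expected product over $(t,T]$ when the chain is in state $s$ at time $t$, and put $g_t=\ln V_t$. Then $g_T=0$. Marked transitions have total rate $\lambda$, so $-\lambda T_0\le g_t\le0$.

Write $\Delta_e=g_t(e^+)-g_t(e^-)$, and set $\alpha_e=0$ for unmarked $e$. For almost every $t$, the backward equation reads

$$
-\partial_tV_t(s)=\sum_{e^-=s}r_e\big[(1-\alpha_e(t))V_t(e^+)-V_t(s)\big].
$$

Divide by $V_t(s)$ and average under $\pi$ to obtain

$$
-\frac d{dt}\mathbb E_\pi g_t=\sum_e\phi_e\big[(1-\alpha_e(t))\exp(\Delta_e)-1\big].\tag{9}
$$

By reversibility, type $k\in\{2,3\}$ contributes $\sum\phi_e(\cosh\Delta_e-1)$ to (9). This is at least

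$$
\mathcal E_k=\tfrac12\sum_{e\text{ of type }k}\phi_e\Delta_e^2 .
$$

For type 1 we have $\sum_{\mathcal A}\phi_e\Delta_e=0$, so we may subtract $\Delta_e$ inside the bracket. The quantity $(1-\alpha)\exp(\Delta)-1-\Delta$ is at least $-\alpha\exp(\Delta)$. It is also at least $\ln(1-\alpha)\ge-\Theta$. Use the first bound when $\Delta\le\delta$ and the second otherwise. Since $\exp(\delta)\le1+\varepsilon$,

$$
-\frac d{dt}\mathbb E_\pi g_t\ge-(1+\varepsilon)\sum_{e\in\mathcal A}\phi_e\alpha_e(t)-\Theta\sum_{e\in\mathcal A,\ \Delta_e>\delta}\phi_e+\mathcal E_2+\mathcal E_3.\tag{10}
$$

We show that $\mathcal E_2+\mathcal E_3$ compensates the second term, up to a small error. Fix $t$ and write $g^p=g_t(p,\cdot)$. Call $p$ *heavy* if $\mathrm{Inf}_i^{\le D}(g^p)>\tau$ for some $i$, and let $\beta$ be the $\pi$-probability that $p$ is heavy. Parseval's identity gives $\mathcal E_2=\eta\,\mathbb E_pI(g^p)$. Apply Lemma 2 to the vertices that are not heavy, and bound the marked rate by $\lambda$ at the others. By the choice of $S$,

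$$
\Theta\sum_{e\in\mathcal A,\ \Delta_e>\delta}\phi_e\le\frac{550\,\Theta\nu}{S\delta^4}\,\mathbb E_pI(g^p)+\Theta\lambda\beta\le\mathcal E_2+\Theta\lambda\beta.\tag{11}
$$

To control $\beta$, let $\mathcal L(p)=\{i:\mathrm{Inf}_i^{\le D}(g^p)\ge\tau/4\}$. These influences sum to at most $D\|g^p\|_2^2$, so $|\mathcal L(p)|\le K_0$. Call an edge *consistent* if $\sigma_{pp'}(\mathcal L(p))$ meets $\mathcal L(p')$. Choosing labels independently and uniformly from the nonempty lists satisfies each consistent edge with probability at least $K_0^{-2}$. Hence at most a fraction $\zeta K_0^2$ of the edges is consistent.

Take an inconsistent oriented edge $(p,p')$ with $p$ heavy, and a coordinate $i$ with $\mathrm{Inf}_i^{\le D}(g^p)>\tau$. The function $\tilde g(\omega)=g^{p'}(\omega')$ satisfies

$$
\mathrm{Inf}_i^{\le D}(\tilde g)=\mathrm{Inf}_{\sigma_{pp'}(i)}^{\le D}(g^{p'})<\tau/4 .
$$

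The square root of $\mathrm{Inf}_i^{\le D}$ is the norm of an orthogonal projection of its argument, so $\|g^p-\tilde g\|_2^2\ge\tau/4$. Therefore

$$
\mathcal E_3\ge\frac{\Lambda\tau}8(\beta-\zeta K_0^2)\ge\Theta\lambda\beta-\frac\varepsilon{T_0}.\tag{12}
$$

Insert (11) and (12) into (10) and integrate over $[0,T]$. This gives $\mathbb E_\pi g_0\ge-(1+\varepsilon)A(\alpha)-\varepsilon$. Finally, $\ln V(\alpha)=\ln\mathbb E_\pi\exp(g_0)\ge\mathbb E_\pi g_0$ by Jensen's inequality. ∎

### 5.2. Realization by a social network

**Proof of Theorem 2.** By continuity, there are an integer $m\ge0$ and positive rationals $\mu_m,\mu_{m+1}$ with sum $1$ such that

$$
c'=\sum_T\mu_T(1-\bar u)^T<c,\qquad \Psi_\kappa(c')=\sum_T\mu_T\psi_T\ge\Psi_\kappa(c)-\frac{\varepsilon_0}2 .
$$

Here and below, $T$ ranges over $\{m,m+1\}$ and $\psi_T=e^{-\kappa\bar uT}$. Put $b=\sum_T\mu_T\psi_T\,\bar uT$, and note that $b\le1$. Let $\varepsilon$ be the reciprocal of a large integer. Constants in $O(\cdot)$ will depend only on $\bar u$, $\kappa$ and $m$.

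Apply Proposition 5.1 with $T_0=m+1$. Form the disjoint union $X$ of two copies of the chain, where copy $T$ has probability $\mu_T$ and all its rates are multiplied by $T$. A copy with $T=0$ has no transitions. Running copy $T$ on $[0,1]$ amounts to running the original chain on $[0,T]$. From now on $\pi$, $\phi_e$, $\mathcal A$ and the rate bound $\Gamma$ refer to $X$.

*Construction.* Set

$$
M=\lceil\Gamma^2/\varepsilon\rceil,\qquad h=1/M,\qquad \ell=\varepsilon^{-2},\qquad K=|\mathcal A|/\varepsilon .
$$

For each marked transition $e$ of copy $T$, choose an integer $K_e$ with $K\psi_T\phi_e\le K_e\le K\psi_T\phi_e+2$. Choose a multiple $B$ of $\bar u$ with

$$
\ell(M+1)K(b+3\varepsilon)\le B\le\ell(M+1)K(b+4\varepsilon),\tag{13}
$$

and put $H=\lceil\kappa B/\varepsilon\rceil$.

Each state of $X$ is represented by $H$ *ordinary agents*. Each marked transition $e$ is represented by $K_e$ disjoint directed paths of $\ell$ *relays*. Define a random walk $Y$ on the agents as follows, where entering a state means moving to a uniformly chosen ordinary agent of that state.

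- At an ordinary agent of state $s$, each transition $e$ with $e^-=s$ fires at rate $r_e$. If $e$ is unmarked, $Y$ enters $e^+$.
- If $e$ is marked, $Y$ makes a *passage*. It chooses one of the $K_e$ paths uniformly, leaves each successive relay at rate $\ell/h$, and then enters $e^+$.
- At an ordinary agent, $Y$ also *resets* at rate $\varepsilon$, entering a state drawn from $\pi$.

For $i\ne j$, let $a_{ij}$ be the rate of $Y$ from $i$ to $j$, so that $-L$ is its generator. Take $d=1$, all initial opinions $0$, and $t_k=kh$. The instance can be constructed in polynomial time, and $M$ does not depend on the formula. The resets make the graph strongly connected.

Flow balance shows that the stationary law $v$ of $Y$ is proportional to $\pi(s)/H$ at an ordinary agent of $s$, and to $\phi_eh/(K_e\ell)$ at a relay of $e$. The relays thus have total mass at most $h\Gamma\le\varepsilon$. Since $z=\mathbf 1$ and $w=Nv$, formula (3) reads

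$$
\rho(u)=\mathbb E\prod_{k=0}^M\big(1-u_{Y(kh),\,M-k}\big),\qquad Y(0)\sim v.\tag{14}
$$

An ordinary agent has mass at most $1/H$. If $|u|\le\kappa B$, deleting all actions on ordinary agents therefore changes $\rho(u)$ by at most $\kappa B/H\le\varepsilon$. We consider only allocations supported on relays from now on.

*From allocations to schedules.* Consider a passage through $e$ started at time $t$. Its *factor* is the product of the terms of (14) at the instants $kh$ that fall within it. Let $1-\alpha_e(t)$ be the expected factor.

The duration $W$ of a passage has mean $h$ and standard deviation $h/\sqrt\ell=\varepsilon h$. The passage contains at most $1+W/h$ instants $kh$. Jensen's inequality gives $1-\alpha_e(t)\ge(1-\bar u)^2$, so $\alpha$ is a schedule on $[0,1]$.

A passage spends expected time $h/(K_e\ell)$ at any given relay of $e$. Using $1-\prod(1-u)\le\sum u$ and integrating over the starting time, we get

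$$
\int_0^1\alpha_e(t)\,dt\le\frac h{K_e\ell}\sum_{i\text{ relay of }e}\ \sum_ku_{i,k}.\tag{15}
$$

Next we couple $Y$ with $X$. Attach an independent passage to each occurrence of a marked transition of $X$. The expected product of their factors is exactly $V(\alpha)$.

Except with probability $\varepsilon$, we can start $Y$ at an ordinary agent of $X(0)$. Let $Y$ then follow the transitions of $X$, at the same times and using the attached passages. Continue until $Y$ resets or a transition of $X$ fires during a passage, and let $Y$ evolve independently afterwards. Since exponential holding times are memoryless, $Y$ has the correct law.

A reset occurs in $[0,1]$ with probability at most $\varepsilon$. The expected number of passages is at most $\Gamma$, and $X$ fires during a given one with probability at most $\Gamma h$. As $\Gamma^2h\le\varepsilon$, we conclude that

$$
|\rho(u)-V(\alpha)|\le3\varepsilon.\tag{16}
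$$

*Satisfiable formulas.* Take the set $\mathcal C$ of Proposition 5.1(a) in each copy. In every campaign, apply $\bar u$ to all relays of these transitions. Their flux in copy $T$ is $\mu_TT(1+\varepsilon)$, so by (13)

$$
|u|\le\ell(M+1)\big(K(1+\varepsilon)b+2|\mathcal A|\big)\le B .
$$

A passage started in $[0,1]$ misses all instants $kh$ only if it ends before the next one. For a uniform starting time this has probability $\mathbb E(1-W/h)_+\le\varepsilon$. By stationarity of $X$, the expected number of such passages through the chosen transitions is $O(\varepsilon)$.

By Proposition 5.1(a), outside an event of probability $O(\varepsilon)$, a trajectory in copy $T$ thus collects at least $T$ factors that are at most $1-\bar u$. With (16),

$$
\rho^*(B)\le c'+O(\varepsilon).
$$

*Unsatisfiable formulas.* Let $|u|\le\kappa B$. Restrict $\alpha$ to copy $T$, and view it as a schedule of the original chain on $[0,T]$. Let $V_T$ and $A_T$ be its cost and expense. Then $V(\alpha)=\sum_T\mu_TV_T$ and

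$$
\mu_TA_T=\sum_{e\in\mathcal A\text{ in copy }T}\phi_e\int_0^1\alpha_e(t)\,dt .
$$

From $\psi_T\phi_e\le K_e/K$, (15) and (13), we obtain

$$
\sum_T\mu_T\psi_TA_T\le\frac{h\,\kappa B}{K\ell}\le\kappa b+O(\varepsilon).
$$

Proposition 5.1(b), followed by the tangent bound for the exponential at $-\kappa\bar uT$, gives

$$
V_T\ge e^{-(1+\varepsilon)A_T-\varepsilon}\ge\psi_T\big(1+\kappa\bar uT-(1+\varepsilon)A_T-\varepsilon\big).
$$

Averaging with the weights $\mu_T$ yields

$$
V(\alpha)\ge\Psi_\kappa(c')+\kappa b-(1+\varepsilon)\big(\kappa b+O(\varepsilon)\big)-\varepsilon=\Psi_\kappa(c')-O(\varepsilon).
$$

By (16), $\rho^*(\kappa B)\ge\Psi_\kappa(c')-O(\varepsilon)$. Both implications of the theorem follow for small $\varepsilon$. ∎

### 5.3. Consequences for the marketer

**Corollary 1.** *Assume P $\ne$ NP, and consider polynomial-time algorithms for all instances with the fixed saturation $\bar u$.*

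*(i) The least budget factor with which the cost $(1+\varepsilon)\rho^*(B)$ can be guaranteed for every fixed $\varepsilon>0$ is $\bar\kappa$.*

*(ii) The largest exponent $\beta$ for which $\rho(u)\le C\rho^*(B)^\beta$ can be guaranteed with budget $B$, for some constant $C$, is $1/\bar\kappa$. In particular, the cost $J$ has no constant-factor approximation.*

**Proof.** Theorem 1 attains both values, with $\kappa=\bar\kappa$ and $\kappa=1$ respectively.

For (i), let $\kappa<\bar\kappa$, which we may take rational and at least $1$. With $c=1-\bar u$ we have $(1+\varepsilon)c<\Psi_\kappa(c)$ for small $\varepsilon$. For (ii), let $\beta>1/\bar\kappa$. With $c=(1-\bar u)^m$ and $m$ large we have $Cc^\beta<c^{1/\bar\kappa}=\Psi_1(c)$. In either case, evaluating the cost of the algorithm's output would separate the two alternatives of Theorem 2 for small $\varepsilon_0$. ∎

**Remark 2.** In the satisfiable case, the allocation we constructed targets the same agents in every campaign. Theorem 2 therefore remains true when each campaign is assigned an equal share of the budget in advance. For short campaigns, knowing the time allocation does not remove the difficulty.

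## 6. Conclusions

For the space-time allocation problem of [1], on arbitrary directed graphs and with arbitrary campaign instants, one convex program yields an allocation that is bang-bang except for at most one entry. Its cost is bounded by the explicit curve $\Psi_\kappa$, up to a factor $1+\varepsilon$. Given the Unique Games Theorem and P $\ne$ NP, no polynomial-time method has a better worst-case curve. For clusterized networks with long campaigns, the joint problem is solvable exactly.

The lower bound uses directed graphs and a very large, although constant, number of campaigns. The best guarantees for undirected graphs, or for a given small number of campaigns, are not determined here.
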